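# Characterization of Gaussian Tensor Series by the Invariance of Their Zeros

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a random holomorphic function on $\mathbb C^N$ or on its unit ball, $N\ge1$, almost surely not identically zero, whose Taylor coefficients of different orders are independent symmetric tensors. We prove that the zero set of $f$ is invariant in law under the holomorphic isometries, and not almost surely empty, if and only if $f$ times an independent uniform phase is a canonical Gaussian analytic function. No moment, density or symmetry is assumed, and in the plane translation invariance suffices. For $N=1$ this answers, in the plane and in the disc, a question left open by Krishnapur in 2006.

## 1 Introduction and main results

### 1.1 Characterization of Gaussian distributions

Independence and invariance together tend to force a Gaussian law. Maxwell proved this for vectors, Rosenzweig and Porter for matrices, and Bonnin [1] treated tensors of any fixed order. Letac [11] showed that, for a vector of dimension at least three, it is enough that its direction be invariant, and [1] discusses extending this to tensors.

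A complex symmetric tensor is a homogeneous polynomial, and knowing it up to a scalar amounts to knowing its zeros. Letac's hypothesis can therefore be read as a condition on a zero set. In this form it still makes sense when tensors of all orders are summed into a holomorphic function. Much more information is then lost, since the zeros determine the function only up to an arbitrary zero-free factor, which may be random. We show that the Gaussian conclusion survives.

**Theorem (main).** *Let $f\not\equiv0$ be the sum of a series of independent random symmetric tensors, convergent on $\mathbb C^N$ or on the unit ball. Its zero set is invariant in law under holomorphic isometries, and not almost surely empty, if and only if $f$ times an independent uniform phase is a Gaussian tensor series (Definition 1.2).*

### 1.2 Tensor series and their zeros

Let $\Omega$ be $\mathbb C^N$ (the *flat* case) or its unit ball (the *hyperbolic* case). Let $G$ be

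- the group of translations if $\Omega=\mathbb C$,
- the group generated by translations and $\mathrm U(N)$ if $\Omega=\mathbb C^N$ with $N\ge2$,
- the group of holomorphic automorphisms if $\Omega$ is the ball.

We write $z\to\partial\Omega$ when $z$ leaves every compact subset of $\Omega$.

**Definition 1.1.** An *independent tensor series* is a random function
$$f(z)=\sum_{p\ge0}f_p(z),\qquad f_p(z)=\sum_{i_1,\dots,i_p}H^{(p)}_{i_1,\dots,i_p}z_{i_1}\cdots z_{i_p},$$
where the $H^{(p)}\in(\mathbb C^N)^{\otimes p}$ are independent random symmetric tensors and, almost surely, the series converges locally uniformly in $\Omega$ and $f\not\equiv0$. Its zero set $Z$, counted with multiplicities, is *invariant* if $\varphi(Z)$ has the law of $Z$ for every $\varphi\in G$.

The entries within one tensor need not be independent. For $N=1$ we write $f=\sum a_nz^n$.

### 1.3 Gaussian tensor series

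For $L>0$, let $K_L(z,w)=\sum_p\kappa_p\langle z,w\rangle^p$ be $e^{L\langle z,w\rangle}$ in the flat case and $(1-\langle z,w\rangle)^{-L}$ in the hyperbolic case. Thus $\kappa_p=L^p/p!$, respectively $\kappa_p=L(L+1)\cdots(L+p-1)/p!$.

**Definition 1.2.** The *Gaussian tensor series* with parameters $L,\gamma>0$ is the independent tensor series in which $H^{(p)}$ has density proportional to $\exp(-\|H\|_{\mathrm F}^2/(\gamma\kappa_p))$ on complex symmetric tensors. Here $\|\cdot\|_{\mathrm F}$ is the Frobenius norm.

Equivalently, it is the centered circular complex Gaussian field with covariance $\gamma K_L$. For $N=1$ these are the Gaussian entire function and the hyperbolic Gaussian analytic functions [7].

### 1.4 Maxwell theorem for zeros

Throughout, $\Theta$ is uniform on $[0,2\pi]$ and independent of $f$.

**Theorem 1.3 (main).** *Let $N\ge1$ and let $f$ be an independent tensor series on $\Omega$. The following are equivalent:*

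1. *$Z$ is invariant and $\mathbb P(Z\ne\emptyset)>0$;*
2. *$e^{\mathrm i\Theta}f$ is a Gaussian tensor series, for some $L,\gamma>0$.*

The phase is needed, because replacing $H^{(0)}$ by $|H^{(0)}|$ in a Gaussian series does not change the law of $Z$. We do not assume that $Z$ has finite intensity. In the plane, its rotation invariance is part of the conclusion.

**Corollary 1.4.** *Let $f=\sum s_n\xi_nz^n$ be an independent series on the plane or the disc, with $s_n$ deterministic and $\xi_n$ i.i.d. If $Z$ is invariant and not almost surely empty, then $\xi_0$ is a centered circular complex Gaussian and $|s_n|^2$ is proportional to $\kappa_n$ for some $L>0$.*

*Proof.* The variables $e^{\mathrm i\Theta}s_n\xi_n$ are independent circular Gaussians of variances $\gamma\kappa_n$. This gives $|s_n|$ and the law of $|\xi_0|$. For $q(\xi)=g(|\xi|)(\xi/|\xi|)^k$ with $g$ bounded and $k\neq0$, it also gives $|\mathbb Eq(\xi_0)|^2=\mathbb E\,q(\xi_0)\overline{q(\xi_1)}=0$. So $\xi_0$ is circularly symmetric. ∎

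**Earlier work.** Among functions *assumed* Gaussian, uniqueness follows from Sodin's Calabi rigidity [15]: the mean zero measure determines the function up to a deterministic zero-free factor. Krishnapur [9, Chapter 2] noted that no non-Gaussian series with i.i.d. coefficients and invariant zeros was known on the plane, the disc or the sphere. Corollary 1.4 shows that there is none on the first two. We do not treat the sphere.

Without independence there are many invariant examples [4, 9, 14]. With i.i.d. coefficients satisfying second moment conditions, the Gaussian zeros were known to arise as limits near the boundary [10].

**Remark 1.5.** The mean zero measure does not suffice in our setting. Let $\lambda$ be the universal covering of $\mathbb C\setminus\{0,1\}$ by the disc, and let $Y$ be distributed as the normalized hyperbolic area of $\mathbb C\setminus\{0,1\}$. Then $\lambda-Y$ has independent coefficients, and its mean zero measure is a multiple of the hyperbolic area.

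**Method.** We first show that invariance of the zeros forces $|f|$ to have a deterministic order of magnitude. We then recover $|f|$ from $Z$, which turns the invariance of $Z$ into an invariance of $f$. For Gaussian functions this recovery is due to Peres and Virág [13, Theorem 6] in the disc and to Ghosh and Peres [6] in the plane.

For symmetric coefficients, $\log|f|$ can be controlled by the theorem of Nazarov, Nishry and Sodin [12]. Here the control comes from the zeros. We borrow symmetrization from [8], a tail iteration from Fernique [5], and the use of a differential operator annihilating several targets from Nevanlinna theory [2].

## 2 Proof of the Maxwell theorem for zeros

### 2.1 Warm-up: Gaussian zeros are invariant

For $\varphi\in G$ there is a zero-free holomorphic function $\chi_\varphi$ with
$$\chi_\varphi(z)\overline{\chi_\varphi(w)}K_L(\varphi z,\varphi w)=K_L(z,w).$$
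It is the exponential of an affine function in the flat case, and a power of the Jacobian in the ball. A Gaussian series $F$ therefore has the same law as $\chi_\varphi\,F\circ\varphi$, so its zeros are invariant. They are not almost surely empty, since $\mathbb E\log|F(z)|=\frac12\log K_L(z,z)+\mathrm{const}$ is not harmonic. As $f$ and $e^{\mathrm i\Theta}f$ have the same zeros, this proves the classical implication (2)$\Rightarrow$(1).

### 2.2 Proof of the main theorem

From now on we assume (1). The probability that $f(z)=0$ does not depend on $z$, so it is zero by Fubini's theorem.

Put $r(t)=t$ in the flat case and $r(t)=\tanh(t/2)$ in the hyperbolic case. Let $\nu_T$ be the law of $(r(t)e^{\mathrm i\theta},0,\dots,0)$ for $(t,\theta)$ uniform in $[T,T+1]\times[0,2\pi]$.

We say that $f$ *has size* $\psi$ if $\psi$ is a deterministic Borel function, defined and locally bounded near $\partial\Omega$, with two properties. First, $\psi(z)-k\log(2+|z|)\to\infty$ as $z\to\partial\Omega$, for every $k$. Second, $V=\bigl|\log|f|-\psi\bigr|$ satisfies, for all $\varphi\in G$ and $\varepsilon>0$,
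$$\lim_{y\to\infty}\limsup_{T\to\infty}\mathbb P\Bigl(\int V\mathbf 1_{V>y}\,d(\varphi_*\nu_T)>\varepsilon\Bigr)=0.\tag{2.1}$$

The theorem rests on three results. The first is proved in Section 3, and the other two later in this section.

**Proposition 2.1.** *If $N=1$, then $f$ has a radial size $\psi$, and $\log|f(z)|-\psi(z)$ is bounded in probability as $z\to\partial\Omega$.*

**Proposition 2.2.** *Suppose that $f$ has a size. There is a continuous function $u$ with $|f(z)|\overset{d}{=}e^{u(z)}|f(0)|$ for all $z$. For each $\varphi\in G$ there is a deterministic holomorphic $\chi_\varphi$ with*
$$|\chi_\varphi|=e^{u-u\circ\varphi}\qquad\text{and}\qquad e^{\mathrm i\Theta}\chi_\varphi\,f\circ\varphi\overset{d}{=}e^{\mathrm i\Theta}f.\tag{2.2}$$

**Lemma 2.3.** *Suppose that (2.2) holds with $e^{2u(z)}=K_L(z,z)$, and that*

- *(a) $\mathbb Ef(z)\overline{f(w)}=\gamma K_L(z,w)$,*
- *(b) $\mathbb E|f_p(z)|^4=2\gamma^2\kappa_p^2|z|^{4p}$ for all $p$,*
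- *(c) $\mathbb Ef_p(z)\equiv0$ and $\mathbb Ef_p(z)f_p(w)\equiv0$ for all but finitely many $p$.*

*Then $e^{\mathrm i\Theta}f$ is the Gaussian tensor series with parameters $L,\gamma$.*

*Proof of Theorem 1.3 for $N=1$.* By Propositions 2.1 and 2.2, $u\circ\varphi-u$ is harmonic for every $\varphi\in G$. The distribution $\mathrm i\partial\bar\partial u$ is thus invariant under a transitive group, so it is a multiple of the invariant area. Hence
$$e^{2u(z)}=|g(z)|^2K_L(z,z)$$
with $L$ real and $g$ holomorphic and zero-free. Near $\partial\Omega$, the function $u$ is within a constant of the radial function $\psi\to\infty$, while the circular means of $\log|g|$ are constant. Therefore $L>0$ and $\log|g|$ is bounded.

*Existence of moments.* Let $a_0^\varphi,a_1^\varphi$ be the first two Taylor coefficients of $\chi_\varphi f\circ\varphi$. By (2.2), their moduli are independent and distributed as $|a_0|,|a_1|$. Put
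$$\mu=\chi_\varphi'(0)/\chi_\varphi(0)=2\partial u(0)-2\partial u(\varphi(0))\varphi'(0).$$
Up to the factor $\chi_\varphi(0)$, the variable $a_0$ enters $(a_0^\varphi,a_1^\varphi)$ with coefficients $(1,\mu)$, and $a_1$ enters with coefficients $(\varphi(0),\mu\varphi(0)+\varphi'(0))$. These are real-analytic functions on the connected group $G$. None vanishes identically, since $\mu\equiv0$ would make $\partial u$ constant. Fix $\varphi$ at which all are nonzero.

For $i\in\{0,1\}$, the remaining part of $(a_0^\varphi,a_1^\varphi)$ is independent of $a_i$. Hence, for some $c\in(0,1)$ and all large $x$,
$$\tfrac12\mathbb P(|a_i|>x)\le\mathbb P(|a_0^\varphi|>cx,\ |a_1^\varphi|>cx)=\mathbb P(|a_0|>cx)\,\mathbb P(|a_1|>cx).$$
So $P(x)=2\max_{i\le1}\mathbb P(|a_i|>x)$ satisfies $P(x)\le P(cx)^2$. Iterating shows that $a_0$ has all moments. Then $\mathbb E|f(z)|^4$ is locally bounded, so $\sup|f|$ over any compact set is in $L^4$. This justifies the expansions below. We rescale so that $\mathbb E|a_0|^2=1$.

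*Second moments.* Let $m=\mathbb Ef$. Polarizing $\mathbb E|f|^2=e^{2u}$ gives
$$g(z)\overline{g(w)}K_L(z,w)=\sum_n\operatorname{Var}(a_n)(z\bar w)^n+m(z)\overline{m(w)}.$$
Take $w=0$. If $m(0)=0$, then $g$ is constant. Otherwise $m$ is an affine function of $g$, hence bounded. Taking $w=z$ then shows that $|g|^2$ is radial up to $o(1)$ as $z\to\partial\Omega$. The maximum principle for $\log|g|$ again makes $g$ constant.

Thus $e^{2u(z)}=K_L(z,z)$ and (a) holds with $\gamma=1$. In particular $\mathbb Ea_i\,\overline{\mathbb Ea_j}=0$ for $i\ne j$. So there is an index $n_0$ with $\mathbb Ea_n=0$ for all $n\ne n_0$.

*Fourth moments.* Expanding $\mathbb E|f(z)|^4=\mathbb E|a_0|^4K_L(z,z)^2$ gives
$$\sum_{i+j=p,\ k+l=q}\mathbb E\,a_ia_j\bar a_k\bar a_l=\mathbf 1_{p=q}\,\mathbb E|a_0|^4\sum_{i+j=p}\kappa_i\kappa_j.$$
A term on the left vanishes whenever two different indices each occur exactly once. For $p=q$, only the terms with $\{i,j\}=\{k,l\}$ remain. The case $p=q=1$ gives $\mathbb E|a_0|^4=2$, and then $p=q=2n$ gives $\mathbb E|a_n|^4=2\kappa_n^2$. This is (b).

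The case $p=2i\neq q=2k$ gives $\mathbb Ea_i^2\,\overline{\mathbb Ea_k^2}=0$, unless $i+n_0=2k$ or $k+n_0=2i$. So $\mathbb Ea_n^2\ne0$ for at most three indices, and (c) holds. Lemma 2.3 concludes. ∎

*Proof of Proposition 2.2.* By Jensen's formula,
$$Y_{\varphi,T}(f):=\int\log|f|\,d(\varphi_*\nu_T)=\log|f(\varphi(0))|+\mathcal N_T(\varphi^{-1}Z),$$
where $\mathcal N_T$ is a measurable function of the zero set and does not depend on $\varphi$. By (2.1), $Y_{\varphi,T}$ minus a deterministic quantity is bounded in probability. Hence $\Gamma_{\varphi,T}(s)=\mathbb Ee^{-\mathrm isY_{\varphi,T}}$ has modulus at least $1/2$ for small real $s$ and large $T$.

Let $\tilde f$ be obtained by resampling $H^{(0)},\dots,H^{(k)}$, and define $\tilde V$ accordingly. Since $\tilde f-f$ is a polynomial, $\log|\tilde f/f|\to0$ uniformly on $\{V\le y\}$ as $z\to\partial\Omega$. On $\{V>y\}$ its modulus is at most $2V+\tilde V\mathbf 1_{\tilde V>y}$. So (2.1) gives $Y_{\varphi,T}(f)-Y_{\varphi,T}(\tilde f)\to0$ in probability.

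Now $\tilde f$ is independent of $H^{(0)},\dots,H^{(k)}$, and $k$ is arbitrary. Therefore $e^{-\mathrm isY_{\varphi,T}}/\Gamma_{\varphi,T}(s)\to1$ weakly in $L^2(\mathbb P)$. Equivalently,
$$e^{-\mathrm is\mathcal N_T(\varphi^{-1}Z)}/\Gamma_{\varphi,T}(s)\longrightarrow|f(\varphi(0))|^{\mathrm is}\quad\text{weakly in }L^2(\mathbb P).\tag{2.3}$$

Weak limits preserve measurability with respect to $Z$. Taking $\varphi=\mathrm{id}$ and differentiating at $s=0$, we get $\log|f(0)|=\Phi(Z)$ for some measurable $\Phi$. By invariance,
$$e^{-\mathrm is\mathcal N_T(\varphi^{-1}Z)}/\Gamma_{\mathrm{id},T}(s)\longrightarrow e^{\mathrm is\Phi(\varphi^{-1}Z)}\quad\text{weakly}.$$
This limit and the limit in (2.3) must differ by a deterministic factor, for every small $s$. Hence $\log|f(\varphi(0))|-\Phi(\varphi^{-1}Z)$ is almost surely constant.

Since $\Phi(\varphi^{-1}Z)$ has the law of $\log|f(0)|$, the constant depends only on the point $\varphi(0)$, and continuously so. Call it $u(\varphi(0))$. The field $|f|e^{-u}$ is then an equivariant function of $Z$, so its law is $G$-invariant. In other words, $e^{u-u\circ\varphi}|f\circ\varphi|$ has the law of $|f|$.

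It follows that the positive continuous function $e^{u-u\circ\varphi}$ is the modulus of a quotient of holomorphic functions. That quotient is locally bounded, so it extends to a holomorphic $\chi_\varphi$. Finally, a holomorphic function is determined by its modulus up to a phase, which gives (2.2). ∎

*Proof of Lemma 2.3.* Fix finitely many points $z_i$ and scalars $\lambda_i$, and put
$$\eta_p=\sum_i\lambda_i\chi_\varphi(z_i)f_p(\varphi z_i).$$
The $\eta_p$ are independent. By (2.2), $e^{\mathrm i\Theta}\sum_p\eta_p$ has the law of $e^{\mathrm i\Theta}\sum_i\lambda_if(z_i)$ for every $\varphi$.

The weights $\pi_p(z)=\kappa_p|z|^{2p}/K_L(z,z)$ form a Poisson or negative binomial law, and $\max_p\pi_p(z)\to0$ as $z\to\partial\Omega$. By (b),
$$\sum_p\mathbb E|\eta_p|^4\le C\sum_i\sum_p\pi_p(\varphi z_i)^2\longrightarrow0\qquad\text{as }\varphi(0)\to\partial\Omega.$$
The finitely many exceptional terms in (c) thus tend to zero in $L^4$. The others satisfy $\mathbb E\eta_p=\mathbb E\eta_p^2=0$. By Lyapunov's central limit theorem, $e^{\mathrm i\Theta}\sum_i\lambda_if(z_i)$ is a centered circular Gaussian. The covariance is given by (a). ∎

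**Higher dimension.** Let $N\ge2$. For a unit vector $e$, the series $\zeta\mapsto f(\zeta e)=\sum_pf_p(e)\zeta^p$ has independent coefficients and does not vanish at $0$. Its zeros are invariant, because translations of the line and automorphisms of the disc extend to $\Omega$. Their law does not depend on $e$.

These zeros are not almost surely empty. Otherwise almost every line through $0$ would miss $Z$, whereas by Hurwitz's theorem the lines meeting $Z$ form an open set.

The case $N=1$ therefore applies on each line. Its parameters do not depend on $e$, since $\gamma=\mathbb E|f(0)|^2$ and $L$ is fixed by the intensity of the zeros. This gives (b), and shows that $|f(z)|^2/(\gamma K_L(z,z))$ is a standard exponential variable for every $z$. Polarization gives (a). Markov's inequality shows that $f$ has size $\frac12\log K_L(z,z)$, so (2.2) holds with $e^{2u(z)}=K_L(z,z)$.

For $\varphi(z)=e^{\mathrm i\theta}z$, the function $\chi_\varphi$ is a unimodular constant. Then (2.2) and independence give, for $p\neq q$,
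$$\mathbb Ef_p(z)\,\overline{\mathbb Ef_q(z)}\equiv0\qquad\text{and}\qquad\mathbb E[f_p(z)f_p(w)]\,\overline{\mathbb E[f_q(z)f_q(w)]}\equiv0.$$
These expectations are polynomials, so in each of the two families at most one is nonzero. Thus (c) holds, and Lemma 2.3 completes the proof of Theorem 1.3. ∎

## 3 The size of a series with invariant zeros

We now prove Proposition 2.1, so $N=1$.

### 3.1 Notation and tools

Distances $d$, areas and balls $B(w,\rho)$ refer to the Euclidean or hyperbolic metric, normalized by $|z|=r(d(0,z))$. We identify $B(w,\rho)$ with the disc $B(0,\rho)$ by an element of $G$. The constants in classical inequalities then do not depend on $w$.

The function $x(t)=\log r(t)$ is concave, with derivative $1/t$ or $1/\sinh t$. A circle of radius $t$ has length $2\pi/x'(t)$. Let $\mathcal A(t,\rho)=\{z:|d(0,z)-t|\le\rho\}$. The *chord* of a radial function on this annulus is the affine function of $\log|z|$ with the same boundary values. Radial functions are also regarded as functions of $t$.

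We write $\|g\|_r$ for the quadratic mean of $g$ on $|z|=r$. We write $X(w)=O_{\mathbb P}(1)$ if for each $\varepsilon>0$ there is $C$ such that $\mathbb P(|X(w)|>C)\le\varepsilon$ for all $w$ far enough from $0$.

**Symmetrization.** Let $f^*=\sum a_n^*z^n$ be an independent copy of $f$, with zero set $Z^*$. Put
$$b_n=a_n-a_n^*,\quad R=f-f^*,\quad\sigma(z)^2=\sum_n|b_nz^n|^2,\quad S=\log\sigma,\quad\ell_n(z)=\log|b_nz^n|.$$
The function $S$ is convex and nondecreasing in $\log|z|$.

Let $\mathcal P$ be the $\sigma$-field generated by the unordered pairs $\{a_n,a_n^*\}$. Given $\mathcal P$, the sum $f+f^*$ is known and the $b_n$ carry independent uniform signs. If $I$ is a $\mathcal P$-measurable set of indices, exchanging $a_n$ and $a_n^*$ for $n\in I$ preserves the law of $(f,f^*)$. This *swap* turns $f$ into $f^I=f-\sum_{n\in I}b_nz^n$.

We use the Kolmogorov–Rogozin inequality in Esseen's form [3], applied to real or imaginary parts:
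$$\mathbb P(|f(z)|\le\lambda\mid\mathcal P)\le C\Bigl(\sum_n\min(1,|b_nz^n|^2/\lambda^2)\Bigr)^{-1/2}\le C\,\frac{\lambda+\max_n|b_nz^n|}{\sigma(z)}.\tag{3.1}$$

We also use two standard facts about a subharmonic function $v$ on $B'$, where $B\Subset B'$ are concentric discs and $z_0\in B$:
$$\|v\|_{L^2(B)}\le c\Bigl(\int_{B'}v^++v^-(z_0)\Bigr),\qquad(\Delta v)(B)\le c\int_{B'}|v|.\tag{3.2}$$

On a ball $B'$ we write $\log|f|=\log|\Pi|+h$. Here $\Pi$ is the monic polynomial, in the coordinate of the ball, with the same zeros as $f$ in $B'$. The function $h$ is harmonic.

**Lemma 3.1.** *Let $B\Subset B'$ be concentric balls with $0\notin B'$, and let $b_n\ne0$. Suppose that $f$ and $f^{\{n\}}$ each have at most $M$ zeros in $B'$, and that $|f|\ge|b_nz^n|$ somewhere in $B$. Then $h\ge\ell_n-C$ on $B$, where $C$ depends only on $M$ and the radii. The last hypothesis holds if $f^{\{n\}}$ has a zero in $B$.*

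*Proof.* The function $q=f/(b_nz^n)$ takes each of the values $0$ and $1$ at most $M$ times, and $\sup_B|q|\ge1$. We must bound $\Pi/q$ on $B$.

Given a sequence of such functions, pass to a subsequence along which their zeros and $1$-points converge to a finite set. By Montel's theorem, a further subsequence converges off this set, either to $\infty$ or to a holomorphic function. In the second case the convergence extends to $B'$ by the maximum principle, so the limit is not identically zero. In both cases $|q|$ is eventually bounded below on some circle between $B$ and $B'$. The maximum principle then bounds the holomorphic functions $\Pi/q$ on $B$. ∎

**Lemma 3.2.** *Suppose that $\mathbb P(|f(z)|\le\Lambda)\ge\delta$ for all $|z|=r$. If a deterministic holomorphic $g$ satisfies $\mathbb P(\|g-f\|_r\le\Lambda')\ge1-\delta/2$, then $\|g\|_r^2\le4(\Lambda^2+\Lambda'^2)/\delta$.*

*Proof.* For each $z$, both events hold with probability at least $\delta/2$. Hence
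$$\tfrac\delta2|g(z)|^2\le2\Lambda^2+2\,\mathbb E\bigl[|g(z)-f(z)|^2\mathbf 1_{\|g-f\|_r\le\Lambda'}\bigr].$$
Average over the circle. ∎

### 3.2 First consequences of invariance

Almost surely $Z\cap Z^*=\emptyset$, since $f$ almost surely does not vanish at any given point. The number of zeros in $B(w,\rho)$ is finite, and the distance from $Z$ to $\{w\}\cup(Z^*\cap B(w,\rho))$ is positive. The laws of these two quantities do not depend on $w$. Likewise, $\mathbb P(Z\neq\emptyset,\ Z\cap B(w,\rho)=\emptyset)$ does not depend on $w$, and it tends to zero as $\rho\to\infty$. This is why $\rho$ and $M$ can be chosen uniformly in $w$ below.

**Lemma 3.3.**

1. *Almost surely, a nonempty $Z$ is infinite (plane) or violates the Blaschke condition (disc).*
2. *For each $k$, $|f(z)|/|z|^k\to\infty$ in probability as $z\to\partial\Omega$.*
3. *Almost surely $Z\ne\emptyset$, and hence $R\not\equiv0$.*

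*Proof.* (1) In the plane, the barycenter of a finite nonempty $Z$ would have a translation invariant law. In the disc, let $E$ be the event that $Z$ is a nonempty Blaschke sequence, with Blaschke product $\mathcal B$. Then $\mathbb E[(1-|\mathcal B(z)|)\mathbf 1_E]$ does not depend on $z$, and its circular means tend to zero. So $\mathbb P(E)=0$.

(2) Consider the event that $\sum|b_n|^2<\infty$ (disc), or that $b_n=0$ for all large $n$ (plane). It has probability $0$ or $1$. In the first case the claim follows from (3.1) and Fatou's lemma.

Suppose that it has probability $1$. With $\langle z\rangle=2+|z|$, the function $\sigma$ is then almost surely bounded by a random power of $\langle z\rangle$. Since $Z^*\ne\emptyset$ forces $f\ne f^*$, there is $n$ with $\mathbb P(Z^*\neq\emptyset,\ b_n\ne0)>0$. Hence there are $\rho,M,\delta>0$ such that, for all far $w$, the following hold with probability at least $\delta$:

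- $1/M\le|b_n|\le M$, and $f$ and $f^{\{n\}}$ have at most $M$ zeros in $B(w,3\rho)$;
- $f^*$ has a zero $z^*\in B(w,\rho)$ with $d(z^*,Z)\ge1/M$;
- $|R|\le\langle w\rangle^M$ on $B(w,\rho)$.

The last item uses $\mathbb E[|R|^2\mid\mathcal P]=\sigma^2$ and the mean value inequality.

On this event, either $|f|<|b_nz^n|$ throughout $B(w,2\rho)$, or Lemma 3.1 makes $h-\ell_n+C$ a positive harmonic function there. In the second case its value at $z^*$ is at most $C\log\langle w\rangle$, because $f(z^*)=R(z^*)$, and Harnack's inequality applies. In both cases $|f(w)|\le\langle w\rangle^C$.

Apply Lemma 3.2 with $g$ a sample of $f^*$, noting that $\|f^*-f\|_r=\sigma(r)$. Almost surely $\|f^*\|_r$ is bounded by a power of $2+r$. So $f^*$ is a polynomial (plane) or belongs to the Hardy space $H^2$ (disc). This contradicts (1).

(3) Otherwise $0<\mathbb P(Z=\emptyset)<1$. By the zero–one law there is $n$ such that, with positive probability, $f$ has no zero while $f^{\{n\}}$ has one. For suitable $\rho,M,\delta$ and all far $w$, the following then hold with probability at least $\delta$: $f$ is zero-free, $0<|b_n|\le M$, and $f^{\{n\}}$ has a zero in $B(w,\rho)$ and at most $M$ zeros in $B(w,3\rho)$.

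By Lemma 3.1, the harmonic function $\log|f|-\ell_n$ is at least $-C$ on $B(w,2\rho)$. It vanishes at a point of $B(w,\rho)$. Harnack's inequality gives $|f(w)|\le C|w|^n$, contradicting (2). ∎

### 3.3 The size at one point

**Proposition 3.4.** *We have $\log|f(w)|-S(w)=O_{\mathbb P}(1)$. For each $\rho$, the uniform distance on $\mathcal A(t,\rho)$ between $S$ and its chord is $O_{\mathbb P}(1)$.*

*Proof.* Fix $\varepsilon>0$, and any $\rho$ so large that a ball of radius $\rho$ misses $Z$ with probability less than $\varepsilon$. Put $B_j=B(w,j\rho)$, with $t=d(0,w)$ large.

*Lower bound.* Apply Lemma 3.1 on $B_1\Subset B_2$ to the first index maximizing $|b_nw^n|$. This index is $\mathcal P$-measurable, so $f^{\{n\}}$ has the law of $f$. We obtain $|f(w)|\ge\max_n|b_nw^n|/C$ with probability at least $1-2\varepsilon$. This suffices when $\max_n|b_nw^n|\ge\varepsilon\sigma(w)$. In the opposite case, (3.1) gives $\mathbb P(|f(w)|\le\varepsilon\sigma(w)\mid\mathcal P)\le C'\varepsilon$ with $C'$ absolute. Thus
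$$(S(w)-\log|f(w)|)^+=O_{\mathbb P}(1).\tag{3.3}$$

*A good event.* Let $\tau\ge0$ be the minimum of $S-\ell_n$ over all $n$ and over $\overline{B_2}$. Choose a minimizer $(n,z_1)$ in a $\mathcal P$-measurable way, and write $\ell=\ell_n$. Let $z_\pm$ be the two points at distance $4\rho$ from $w$ on the ray from $0$ through $w$.

Below, $c_0,c_1,c_2$ and $\eta$ are positive constants depending only on $\rho$. For $M$ large, the following hold with probability at least $1-3\varepsilon$:

- (i) $f$ and $f^{\{n\}}$ have at most $M$ zeros in $B_6$, $f^{\{n\}}$ has a zero in $B_1$, and $f^*$ has a zero $z^*\in B_1$ with $d(z^*,Z)\ge1/M$;
- (ii) $\int_{B_4}|R/\sigma|^2\le M$;
- (iii) $\log|f|\ge S-M$ at $z_\pm$, and on $B_4$ outside a set of area $\eta$;
- (iv) $\int_{B_2}\min\bigl((S-\log|f|)^+,e^\tau\bigr)\le M$.

Item (iii) follows from (3.3) and Markov's inequality. For (iv), inequality (3.1) bounds the conditional mean of the integrand by $C\int_0^{e^\tau}(e^{-y}+e^{-\tau})\,dy\le2C$.

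We work on this event, with $h$ defined on $B_6$. The function $v=S-h$ is subharmonic and satisfies $v\le S-\log|f|+C$. The function $\log|R|-h=v+\log|R/\sigma|$ is also subharmonic, and its value at $z^*$ is $\log|\Pi(z^*)|\ge-C$. Applying (3.2) to it and using (ii), we get
$$\int_{B_j}|v|\le c_1\int_{B_{j+1}}v^++C\qquad(j=1,3).\tag{3.4}$$

*A bound on $v$.* By Lemma 3.1 and (iii), there is a constant $C_1$ such that $h_0=h-\ell+C_1$ satisfies $h_0\ge1$ on $B_5$ and $h_0\ge S-\ell$ at $z_\pm$. Let $A=h_0(w)$. Harnack's inequality gives $c_0A\le h_0\le A/c_0$ on $\overline{B_4}$. By convexity, $0\le S-\ell\le A/c_0$ on $\mathcal A(t,4\rho)$. Hence $v\le A/c_0+C_1$ on $B_4$, and (iii) and (3.4) give
$$\int_{B_3}|v|\le c_1\eta A/c_0+C.$$

Convexity also shows that $S-\ell$ is $c_2A$-Lipschitz on $B_3$. Therefore $-v\ge c_0A/2-\tau-C_1$ on the ball of center $z_1$ and radius $\min(\rho,c_0/(2c_2))$. For $\eta$ small enough, these two estimates force $A\le C(1+\tau)$.

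It follows that $v\le Ce^\tau$ on $B_4$. Now (iv) gives $\int_{B_2}v^+\le C$, and (3.4) gives $\int_{B_1}|v|\le C$.

*Conclusion.* By (3.2), the measure $\Delta S=\Delta v$ has bounded mass on $B(w,\rho/2)$. In the coordinates $z=e^{x+\mathrm i\theta}$ this measure is $S_{xx}\,dx\,d\theta$. The ball contains a sector of $\mathcal A(t,\rho/4)$ of angle comparable to $x'(t)$, and the width of this annulus in $x$ is also comparable to $x'(t)$. So $S$ is within $C$ of its chord on $\mathcal A(t,\rho/4)$.

The difference between $h$ and this chord is harmonic and bounded in $L^1(B(w,\rho/4))$. Hence $\log|f(w)|\le h(w)+C\le S(w)+C$. Since $\rho$ was arbitrarily large, both claims follow. ∎

Let $\psi(t)$ be the smallest median of $S(t)$. It is nondecreasing. Let $\beta(t,\rho)$ be the amount by which the chord of $\psi$ on $\mathcal A(t,\rho)$ exceeds $\psi$ at distance $t$.

**Corollary 3.5.** *The quantities $S-\psi$, $\log|f|-\psi$ and $e^{-\psi(t)}\|f\|_{r(t)}$ are $O_{\mathbb P}(1)$. For each $\rho$ and large $t$, $\psi$ is within $C(\rho)$ of its chord on $\mathcal A(t,\rho)$. Moreover, $\liminf_{t\to\infty}\beta(t,\rho)\to\infty$ as $\rho\to\infty$.*

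*Proof.* Proposition 3.4 applies to both $f$ and $f^*$. So the independent variables $\log|f(w)|$ and $\log|f^*(w)|$ differ by $O_{\mathbb P}(1)$, and each is within $O_{\mathbb P}(1)$ of its median. The claims on $S-\psi$, on $\log|f|-\psi$ and on the chord follow. The claim on $\|f\|_r$ follows from Lemma 3.2, with $g$ a sample of $f^*$.

For the last claim, let $\ell$ be the chord of $\psi$. There is $M$, independent of $\rho$, such that for large $t$ we have $\|f\|_r\le Me^{\ell}$ on both boundary circles with probability at least $0.9$. By log-convexity this bound then holds throughout the annulus. Choose $w$ uniformly at distance $t$ from $0$, independently of $f$. Jensen's formula gives
$$\log|f(w)|-\ell(w)+\sum_{z\in Z}\log^+\frac{r(\rho)}{r(d(w,z))}\le\operatorname*{mean}_{\partial B(w,\rho)}|f|^2e^{-2\ell}.$$
By Markov's inequality in $w$, the right side is at most $10M^2$ with probability at least $0.8$. We may also assume that $\log|f(w)|\ge\psi(t)-M$ with probability at least $0.9$.

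So $\beta(t,\rho)+10M^2+M$ is at least the median of the sum over $Z$. This median does not depend on $w$, and it tends to infinity with $\rho$ by Lemma 3.3. ∎

### 3.4 Small values

**Lemma 3.6.** *There are $c,C>0$ such that, for large $t=d(0,z)$, we have $\psi(t)\le Ct^2$ and*
$$\mathbb P\bigl(\log|f(z)|<\psi(t)-y\bigr)\le Ce^{-c\min(\sqrt y,\,t)}\qquad(y>0).\tag{3.5}$$
*Moreover, with probability tending to one, at least $ct$ indices $n\in[1,e^{2t}]$ satisfy $|b_nz^n|\ge e^{-Ct^2}$.*

*Proof.* Fix $C_0$ with $\mathbb P(|S-\psi|\le C_0)\ge0.99$ at all far points, and put $A_0=2C_0+6$. By Corollary 3.5, fix $\rho$ such that $A_0\le\beta(\cdot,\rho)\le C$ at all large distances. Let $t_*$ be a distance beyond which both statements hold.

*Slopes.* For the indices $j\ge0$ with $t-j\rho\ge t_*$, put $x_j=x(t-j\rho)$ and $\psi_j=\psi(t-j\rho)$. The gaps $\delta_j=x_j-x_{j+1}$ increase with $j$. Let $\lambda_j\ge0$ be the slope of the line through $(x_j,\psi_j)$ and $(x_{j+1},\psi_{j+1})$, and let $e_j$ be the value of this line at $x_0$. We have
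$$\beta(t-(j+1)\rho,\rho)=(\lambda_j-\lambda_{j+1})\frac{\delta_j\delta_{j+1}}{\delta_j+\delta_{j+1}},\qquad e_j-e_{j+1}=(\lambda_j-\lambda_{j+1})(x_0-x_{j+1}).$$
Consequently
$$A_0\le(\lambda_j-\lambda_{j+1})\delta_j\le C\qquad\text{and}\qquad A_0\le e_j-e_{j+1}\le C(j+1).\tag{3.6}$$
Since $e_0=\psi(t)$, we get $e_j\ge\psi(t)-Cj^2$. The last line has bounded coefficients, so $\psi(t)\le Ct^2$. In turn, $\lambda_0\le Ct^2/\delta_0\le e^{2t}$.

*Blocks.* For $j=4,8,\dots$, up to order $t$, consider the disjoint blocks $I_j=\{n:\lambda_{j+1}<n\le\lambda_{j-2}\}$ and the independent sums $X_j=\sum_{n\in I_j}b_nz^n$.

Suppose that $|S-\psi|\le C_0$ at $x_{j-1}$, $x_j$ and $x_{j+1}$. At $x_j$, the terms of $R$ with $n>\lambda_{j-2}$ and those with $n\le\lambda_{j+1}$ have $\ell^2$ norms at most
$$e^{\psi_{j-1}+C_0-\lambda_{j-2}\delta_{j-1}}\qquad\text{and}\qquad e^{\psi_{j+1}+C_0+\lambda_{j+1}\delta_j}$$
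respectively. By (3.6), both are at most $e^{\psi_j+C_0-A_0}$. So the block $I_j$ has norm at least $\frac12e^{\psi_j-C_0}$ at $x_j$. It has norm at most $e^{\psi_{j-1}+C_0}$ at $x_{j-1}$. By the bounds on $n$, its norm at $x_0$ lies between $\frac12e^{e_{j+1}-C_0}$ and $e^{e_{j-2}+C_0}$.

Call the block *active* if
$$\tfrac14e^{e_{j+1}-C_0}\le|X_j|\le10\,e^{e_{j-2}+C_0}.$$
By the Paley–Zygmund and Chebyshev inequalities given $\mathcal P$, this has probability at least $0.97\,(\frac3{16}-\frac1{100})>\frac17$.

*Counting swaps.* By (3.6), each active $|X_j|$ is at most a quarter of the preceding active one. Consider the $2^J$ swaps of unions of the first $J$ blocks. They preserve activity. Two distinct swaps that differ only on active blocks give values of $f(z)$ at distance at least $\frac16e^{e_{4J+1}-C_0}$. Therefore
$$\mathbb P\bigl(|f(z)|<\tfrac1{16}e^{e_{4J+1}-C_0}\bigr)\le\mathbb E\,2^{-\#\{\text{active blocks among the first }J\}}\le(13/14)^J.$$
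Taking $J$ to be a small multiple of $\min(\sqrt y,t)$ gives (3.5).

Finally, with probability tending to one, at least $ct$ blocks are active. Each is contained in $[1,e^{2t}]$, so each contains a term of modulus at least $e^{-2t}|X_j|\ge e^{-Ct^2}$. ∎

### 3.5 Proof of Proposition 2.1

Corollary 3.5 gives $\log|f|-\psi=O_{\mathbb P}(1)$. Together with Lemma 3.3(2), this gives the required growth of $\psi$. It remains to prove (2.1).

Let $\mathcal A=\mathcal A(t,\rho)$ with $\rho=d(0,\varphi(0))+1$, and let $\langle\cdot\rangle_{\mathcal A}$ denote the area average over $\mathcal A$. The measure $\varphi_*\nu_t$ has bounded density with respect to this average. It therefore suffices to prove (2.1) for $\langle V\mathbf 1_{V>y}\rangle_{\mathcal A}$.

*Large and moderately small values.* By Corollary 3.5 and log-convexity, $\langle|f|^2e^{-2\psi}\rangle_{\mathcal A}=O_{\mathbb P}(1)$. This settles the positive part of $\log|f|-\psi$.

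Let $W=(\psi-\log|f|)^+$ and $E=\{z\in\mathcal A:W>t^2\}$. By (3.5),
$$\mathbb E\langle W\mathbf 1_{y<W\le t^2}\rangle_{\mathcal A}\le Ce^{-c\sqrt y}\qquad\text{and}\qquad\mathbb E\langle\mathbf 1_E\rangle_{\mathcal A}\le Ce^{-ct}.$$
We are left to show that $\langle W\mathbf 1_E\rangle_{\mathcal A}\to0$ in probability.

*Very small values.* Let $k=\lfloor ct\rfloor$ with $c$ small. Let $\mathcal G$ be the event on which

- at least $k$ indices $n\in[1,e^{2t}]$ satisfy $|b_nz^n|\ge e^{-Ct^2}$ throughout $\mathcal A$;
- $\sum_n(|a_n|+|a_n^*|)\,r(t+\rho+2)^n\le e^{t^3}$;
- $|a_0|\ge e^{-t}$.

Then $\mathbb P(\mathcal G)\to1$. The first item is Lemma 3.6 on the inner circle. The second follows from Cauchy–Schwarz, the bound on $\|f\|_{r(t+\rho+3)}$, and $\psi\le Ct^2$. Let $I$ be the set of the first $k$ indices in the first item. It is $\mathcal P$-measurable, and swaps of subsets of $I$ preserve $\mathcal G$.

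On $\mathcal G$, define for $w\in\mathcal A$
$$Q_f(w)=t^3-\log\sup_{B(w,1)}|f|\ge0.$$
By (3.2), $\|t^3-\log|f|\|_{L^2(B(w,1))}\le CQ_f(w)$. Also $W\le t^3-\log|f|$ on $\mathcal A$. Fubini's theorem and Cauchy–Schwarz give
$$\langle W\mathbf 1_E\rangle_{\mathcal A}\le C\bigl\langle Q_f(w)\operatorname{area}(E\cap B(w,1))^{1/2}\bigr\rangle_{\mathcal A}\le Ct^4\langle\mathbf 1_E\rangle_{\mathcal A}^{1/2}+C\langle Q_f\mathbf 1_{Q_f>t^4}\rangle_{\mathcal A}.\tag{3.7}$$
The first term tends to zero in probability.

For the second term, let $D=\prod_{n\in I}(z\partial_z-n)$, and let $D_i$ be the same product without the factor of index $i$. Apply Cauchy's estimate once per factor, on nested discs. For $w\in\mathcal A$ and $g$ holomorphic, this gives
$$|Dg(w)|,\ |D_ig(w)|\le e^{Ct^2}\sup_{B(w,1)}|g|.$$

If two subsets $J,J'$ of $I$ differ at the index $i$, then
$$|D_i(f^J-f^{J'})(w)|=|b_iw^i|\prod_{n\in I\setminus\{i\}}|i-n|\ge e^{-Ct^2}.$$
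So, for large $t$ and each $w$, at most one $J\subset I$ satisfies $Q_{f^J}(w)>t^4$.

On the other hand, $Df^J=Df$ for every $J\subset I$. Hence $0\le Q_{f^J}\le2t^3-\log|Df|$ on $\mathcal A$. Since $|Df(0)|\ge|a_0|\ge e^{-t}$, Jensen's inequality on circles yields
$$\sum_{J\subset I}\langle Q_{f^J}\mathbf 1_{Q_{f^J}>t^4}\rangle_{\mathcal A}\le\langle2t^3-\log|Df|\rangle_{\mathcal A}\le3t^3.$$
The $2^k$ swaps preserve both the law and $\mathcal G$. Therefore
$$\mathbb E\bigl[\mathbf 1_{\mathcal G}\langle Q_f\mathbf 1_{Q_f>t^4}\rangle_{\mathcal A}\bigr]\le3t^3\,2^{-k}\longrightarrow0.$$
With (3.7), this proves (2.1) and Proposition 2.1. ∎

## References

[1] R. Bonnin, Characterization of Gaussian tensor ensembles, *SIGMA* **22** (2026), 031, arXiv:2505.02814.

[2] C.-T. Chuang, Une généralisation d'une inégalité de Nevanlinna, *Sci. Sinica* **13** (1964), 887–895.

[3] C.-G. Esseen, On the concentration function of a sum of independent random variables, *Z. Wahrscheinlichkeitstheorie verw. Gebiete* **9** (1968), 290–308.

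[4] X. Fang, F. Guo, S. Hou, Q. Zhou, Canonical analytic realizations of hyperbolic determinantal processes, arXiv:2609.15506.

[5] X. Fernique, Intégrabilité des vecteurs gaussiens, *C. R. Acad. Sci. Paris Sér. A* **270** (1970), 1698–1699.

[6] S. Ghosh, Y. Peres, Rigidity and tolerance in point processes: Gaussian zeros and Ginibre eigenvalues, *Duke Math. J.* **166** (2017), 1789–1858.

[7] J.B. Hough, M. Krishnapur, Y. Peres, B. Virág, *Zeros of Gaussian analytic functions and determinantal point processes*, American Mathematical Society, 2009.

[8] J.-P. Kahane, *Some random series of functions*, 2nd ed., Cambridge University Press, 1985.

[9] M. Krishnapur, *Zeros of random analytic functions*, Ph.D. thesis, University of California, Berkeley, 2006, arXiv:math/0607504.

[10] A. Ledoan, M. Merkli, S. Starr, A universality property of Gaussian analytic functions, *J. Theoret. Probab.* **25** (2012), 496–504.

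[11] G. Letac, Isotropy and sphericity: some characterisations of the normal distribution, *Ann. Statist.* **9** (1981), 408–417.

[12] F. Nazarov, A. Nishry, M. Sodin, Log-integrability of Rademacher Fourier series, with applications to random analytic functions, *St. Petersburg Math. J.* **25** (2014), 467–494.

[13] Y. Peres, B. Virág, Zeros of the i.i.d. Gaussian power series: a conformally invariant determinantal process, *Acta Math.* **194** (2005), 1–35.

[14] K. Slutsky, M. Sodin, A. Wennman, A measurable equivariant Weierstrass theorem, arXiv:2607.05542.

[15] M. Sodin, Zeros of Gaussian analytic functions, *Math. Res. Lett.* **7** (2000), 371–381.
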